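# A short convergence proof for the preconditioned spectral gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the global convergence theorem of Luengo, Raydan, Glunt and Hayden for their robust preconditioned spectral gradient algorithm. As in their work, the initial level set is compact and the objective is continuously differentiable near it. Nothing is required of the preconditioners, and the gradient need not be Lipschitz continuous. The main observation is that the scaled gap between an earlier reference value of the line search and the current function value cannot drop below its own square in one iteration. This gives an explicit sufficient decrease inequality for every step, which replaces the usual arguments on maximizing indices and subsequences.

**Keywords:** spectral gradient method, preconditioning, nonmonotone line search, global convergence

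**AMS subject classification:** 65K05, 90C30

## 1. Introduction

Our setting is the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ has a continuous gradient $g$. For iterates $x_k$ we write $g_k=g(x_k)$ and $s_k=x_{k+1}-x_k$, and $\|\cdot\|$ is the Euclidean norm.

The spectral gradient method of Barzilai and Borwein [2] may increase $f$ from one iteration to the next. Raydan [12] globalized it with the line search of Grippo, Lampariello and Lucidi [5], in which a trial value of $f$ is compared with the reference value

$$F_k=\max_{0\le j\le \min(k,M)} f(x_{k-j})$$

for a fixed integer $M\ge0$. Luengo et al. [8] added arbitrary preconditioners, together with safeguards on the directions, to obtain the robust preconditioned spectral gradient (PSG) algorithm. Their main result [8, theorem 3.1] concerns infinite runs with a compact initial level set. It says that all limit points are stationary, that none is a local maximizer, and that the iterates converge if the level set contains only finitely many stationary points.

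The hard part is to show that $s_k\to0$, and for this [8] refers to the proof in [5]. The line search gives $f(x_{k+1})\le F_k-c\|s_k\|^2$ with $c>0$, but this directly controls only the steps that end at a point where a maximum $F_j$ is attained. We know of four ways to reach the other steps.

- Grippo et al. [5] choose indices $\ell(k)$ that attain the maxima. By induction on $j$ they prove two interlocking limits, one for the steps and one for the function values at the indices $\ell(k)-j$. This argument is still in use; see [6] and [7, lemma 3.7].
- Birgin et al. [3] prove stationarity along a subsequence determined by maxima over blocks of iterates, and carry it forward through shifted subsequences.
- Dai [4] combines block maxima with a bound on $\|g_{k+1}\|/\|g_k\|$. This requires a Lipschitz gradient, so it does not cover the theorem of [8].
- Olikier and Waldspurger [9, section 5.2], working in a more general constrained setting, extract a subsequence along which a whole block of consecutive iterates converges. They pass to the limit and examine the first maximizer in the limiting block. This is the most direct earlier argument known to us.

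In this work we show that every step satisfies a sufficient decrease condition of its own:

$$F_{k+M+1}\le F_k-\kappa\|s_k\|^{p},\qquad p=2^{M+1}, \tag{1}$$

where $\kappa>0$ is explicit. The proof is a few lines of algebra, with no maximizing index, subsequence or passage to the limit. It uses the fact that $f$ itself, unlike its gradient, is automatically Lipschitz continuous on the level set. Once (1) is available, the theorem follows much as it does for a monotone method.

We have not seen (1) in the literature. The gaps between reference values and function values, on which its proof is based, also appear in [7,11], where an additional condition is imposed on them to obtain convergence of the iterates and rates. Our remaining ingredients are classical, and we prove them for completeness. They are the usual analysis of Armijo backtracking [1], the exclusion of local maximizers along the lines of [5], and Ostrowski's argument [10] for sequences whose steps tend to zero.

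Section 2 recalls the algorithm and establishes the properties of a single iteration. Section 3 proves (1) and the theorem. Section 4 records some by-products.

## 2. Robust algorithm

We work throughout under the following hypothesis.

**(H)** The function $f:\mathbb R^n\to\mathbb R$ has a compact level set $\Omega=\{x: f(x)\le f(x_0)\}$, and it is continuously differentiable on an open set $N\supset\Omega$.

The algorithm of [8, section 3] can be written as follows.

**Robust PSG algorithm.** The data are $x_0\in\mathbb R^n$, an integer $M\ge0$, and numbers $\gamma,\varepsilon\in(0,1)$, $\delta>0$, $0<\sigma_1<\sigma_2<1$ and $\alpha_0\in[\varepsilon,1/\varepsilon]$. Put $z_0=-g_0$ and repeat the following for $k=0,1,\dots$

*Step 1:* Stop if $g_k=0$.

*Step 2:* Starting from $\lambda=1/\alpha_k$, multiply $\lambda$ by factors taken from $[\sigma_1,\sigma_2]$ until

$$f(x_k+\lambda z_k)\le F_k+\gamma\lambda\, g_k^tz_k. \tag{2}$$

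Call the first accepted value $\lambda_k$, and put $x_{k+1}=x_k+\lambda_kz_k$.

*Step 3:* Let $\alpha_{k+1}=-z_k^t(g_{k+1}-g_k)/(\lambda_k z_k^tg_k)$ if this number lies in $(\varepsilon,1/\varepsilon)$, and let $\alpha_{k+1}=\delta$ otherwise.

*Step 4:* If the preconditioner is switched on, obtain $z$ from $G_{k+1}z=-g_{k+1}$, where the matrix $G_{k+1}$ is supplied by the user. If moreover $|g_{k+1}^tz|\ge\varepsilon\max\{\|g_{k+1}\|^2,\|z\|^2\}$, put $z_{k+1}=\pm z$, with the sign chosen so that $g_{k+1}^tz_{k+1}\le0$. In all other cases put $z_{k+1}=-g_{k+1}$.

**Remarks.**

(i) The rules in [8] for switching the preconditioner on and off are omitted, because the proof applies to any such rule. All that we use from steps 3 and 4 is

$$a\le \frac1{\alpha_k}\le b,\qquad -g_k^tz_k\ge\varepsilon\max\{\|g_k\|^2,\|z_k\|^2\}, \tag{3}$$

where $a=\min\{\varepsilon,1/\delta\}$ and $b=\max\{1/\varepsilon,1/\delta\}$. The choice $z_k=-g_k$ satisfies (3) because $\varepsilon<1$. From (3) we get $-g_k^tz_k\ge\varepsilon\|g_k\|\|z_k\|$ and, by the Cauchy–Schwarz inequality, $\|z_k\|\ge\varepsilon\|g_k\|$.

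(ii) The theorem in [8] asks that $\Omega$ be bounded. There $\Omega$ is also closed, since $f$ is taken to be continuously differentiable on $\mathbb R^n$ from the outset. Thus (H) adds no assumption.

Fix $r>0$ so that the compact set $\Omega_r=\{x:\operatorname{dist}(x,\Omega)\le r\}$ lies in $N$. On $\Omega_r$ the gradient is bounded and uniformly continuous. Put

$$D=f(x_0)-\min_\Omega f,\qquad L=\max\Big\{\max_{\Omega_r}\|g\|,\ D/r\Big\}.$$

Then

$$|f(x)-f(y)|\le L\|x-y\|\qquad\text{for all }x,y\in\Omega. \tag{4}$$

Indeed, the mean value theorem applies when $\|x-y\|\le r$, and otherwise the left side is at most $D\le Lr$.

The first lemma contains the two standard facts about backtracking.

**Lemma 2.1.** Under (H), the robust PSG algorithm has the following properties.

(i) With $c=\gamma\varepsilon/b$, every accepted step satisfies

$$f(x_{k+1})\le F_k-c\|s_k\|^2. \tag{5}$$

Consequently $F_k$ is nonincreasing and all iterates lie in $\Omega$.

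(ii) Step 2 always terminates. For each $\eta>0$ there is $\theta>0$, independent of $k$, such that $\|g_k\|\ge\eta$ implies $\|s_k\|\ge\theta$.

*Proof.* By (3) and $\lambda_k\le b$ we have $-\gamma\lambda_kg_k^tz_k\ge\gamma\varepsilon\lambda_k\|z_k\|^2\ge c\|s_k\|^2$, so (2) gives (5). The only new value that enters the maximum $F_{k+1}$ is $f(x_{k+1})\le F_k$. Hence $f(x_{k+1})\le F_{k+1}\le F_k\le\dots\le F_0=f(x_0)$, and (i) holds.

For (ii), choose $\tau\in(0,r]$ such that $\|g(y)-g(x)\|\le(1-\gamma)\varepsilon\eta$ whenever $x\in\Omega$ and $\|y-x\|\le\tau$. If $\|g_k\|\ge\eta$ and $\lambda\|z_k\|\le\tau$, the mean value theorem and remark (i) give

$$f(x_k+\lambda z_k)\le f(x_k)+\lambda g_k^tz_k+(1-\gamma)\lambda\varepsilon\|g_k\|\|z_k\|\le F_k+\gamma\lambda g_k^tz_k .$$

So every trial step of length at most $\tau$ is accepted. Since $\sigma_2<1$ and $\eta>0$ is arbitrary, step 2 terminates whenever $g_k\ne0$. The accepted step is either the first trial, whose length is at least $a\varepsilon\eta$, or it is at least $\sigma_1$ times as long as a rejected trial. We may therefore take $\theta=\min\{a\varepsilon\eta,\sigma_1\tau\}$. □

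## 3. Global convergence

By (5), a step $s_k$ opens a gap of at least $c\|s_k\|^2$ below the level $F_k$. The following step cannot close this gap. If it is short, it hardly changes $f$, and if it is long, it must open a gap of its own. The next lemma expresses this in one inequality.

**Lemma 3.1.** Assume (H), and suppose that the robust PSG algorithm does not stop. Then (1) holds for every $k\ge0$, with

$$\kappa=C\,(c/C)^{2^M},\qquad C=2D+2L^2/c.$$

*Proof.* Note that $C>0$, since $L\ge\|g_0\|>0$. Fix $k$, and put $d_j=F_k-f(x_j)$ for $j\ge k$. Since $F_j\le F_k$, lemma 2.1(i) gives $0\le d_j\le D$ and $c\|s_j\|^2\le d_{j+1}$. Therefore, by (4),

$$d_j^{\,2}\le\big(d_{j+1}+L\|s_j\|\big)^2\le 2d_{j+1}^{\,2}+2L^2\|s_j\|^2\le C\,d_{j+1}.$$

Thus the numbers $d_j/C$ lie in $[0,1]$, and each is at least the square of the one before. It follows that

$$F_k-F_{k+M+1}=\min\{d_{k+1},\dots,d_{k+M+1}\}\ge C\Big(\frac{d_{k+1}}{C}\Big)^{2^M}\ge C\Big(\frac{c\|s_k\|^2}{C}\Big)^{2^M},$$

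which is (1). □

We can now prove [8, theorem 3.1].

**Theorem 3.1.** Assume (H). Whatever preconditioners are used, the robust PSG algorithm either reaches an iterate with $g_j=0$, or produces an infinite sequence $\{x_k\}$ such that:

(i) all iterates belong to $\Omega$, $g_k\to0$, and all limit points are stationary;

(ii) $f$ does not have a local maximum at any limit point;

(iii) $\{x_k\}$ converges whenever $\Omega$ contains only finitely many stationary points.

*Proof.* By lemma 2.1 the iterates are well defined and lie in $\Omega$. Suppose that the algorithm does not stop, so that $s_k\neq0$ for all $k$. The sequence $\{F_k\}$ is nonincreasing and bounded below, and so (1) gives $s_k\to0$. Lemma 2.1(ii) then gives $g_k\to0$. Since $\Omega$ is closed and $g$ is continuous on it, (i) follows.

Let $\bar x$ be a limit point. For each $k$, all sufficiently late iterates satisfy $f(x_j)\le F_{k+M+1}$. Hence (1) gives

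$$f(\bar x)\le F_{k+M+1}<F_k .$$

By the definition of $F_k$, any $M+1$ consecutive iterates therefore include one at which $f$ exceeds $f(\bar x)$. Because $\bar x$ is a limit point and $s_k\to0$, every ball centered at $\bar x$ contains $M+1$ consecutive iterates. This proves (ii).

Finally, suppose that the set $S$ of stationary points in $\Omega$ is finite. Choose $\rho>0$ so that distinct points of $S$ are at least $3\rho$ apart. By (i) and the compactness of $\Omega$, the set $S$ is nonempty and $\operatorname{dist}(x_k,S)\to0$. For all large $k$ we thus have $\operatorname{dist}(x_k,S)<\rho$ and $\|s_k\|<\rho$. The points of $S$ nearest to $x_k$ and to $x_{k+1}$ are then less than $3\rho$ apart, so they coincide. The nearest point is therefore eventually constant, and $\{x_k\}$ converges to it. This proves (iii). □

## 4. Final remarks

The proof also gives a bound that does not depend on the preconditioners. Under (H), summing (1) over an infinite run yields

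$$\sum_{k\ge0}\|s_k\|^{p}\le\frac{(M+1)D}{\kappa}.$$

Hence at most $(M+1)D/(\kappa\theta^{p})$ iterations of the entire run have $\|g_k\|\ge\eta$, with $\theta$ as in lemma 2.1. Since $p=2^{M+1}$, this is a statement of uniformity and not a practical estimate of the work required.

The convergence theorem for the basic version of the algorithm [8, theorem 2.1] needs no separate argument. There $z_k=-G_k^{-1}g_k$, where the matrices $G_k$ are symmetric with eigenvalues in a fixed interval $[\mu_1,\mu_2]\subset(0,\infty)$. Since $-g_k^tz_k=z_k^tG_kz_k=g_k^tG_k^{-1}g_k$, the condition on the directions in (3) holds with $\min\{\mu_1,1/\mu_2\}$ in place of $\varepsilon$, and the same proof applies.

Lemma 3.1 uses only (4), (5) and a lower bound for $f$, so it extends to other methods with these three properties. The Lipschitz bound (4) is automatic under (H). It can fail in the nonsmooth or noncompact settings of [6,7,9], and we make no claim to simplify the results proved there.
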